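\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\bX{\mathbf{X}}\def\bH{\mathbf{H}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}
\def\bW{\mathbf{W}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bG{\mathbf{G}}
\def\bw{\mathbf{w}}\def\bh{\mathbf{h}}\def\bu{\mathbf{u}}\def\bxi{\boldsymbol{\xi}}
\def\E{\mathbb{E}}\def\F{\mathrm{F}}\def\cC{\mathcal{C}}
\def\ip#1#2{\langle #1,#2\rangle}

\begin{document}
\title{The Entrywise Limit of Consistent Matrix Completion from One-Bit Dither Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eamaz, Yeganegi and Soltanalian study the Frobenius error of low-rank matrices that are \emph{consistent} with dithered one-bit samples. We determine how far a guarantee based on consistency can be extended to individual entries. The unknown $n\times n$ matrix has rank $r$, and the rows of its factors are independent uniform unit vectors. Entries are sampled independently, $d$ per row on average, and each is compared with $m$ uniform dithers on $[-\alpha,\alpha]$. Reconstructions have rank at most $r$ and obey mild norm bounds. For fixed $r\geq2$ and $d\geq(\log n)^{r+2}$, we prove that the largest error of a consistent reconstruction at a prescribed entry has exact order $\alpha(\log n)^{(r+1)/2}/(md)$, with high probability. For $(\log n)^{\omega(1)}\leq r\leq n^{o(1)}$ it is $\alpha A^{1+o(1)}/(md)$, where $A=\exp\sqrt{\log r\log n}$, provided that $d\geq A^{1+\varepsilon}$ for some fixed $\varepsilon>0$. In this second regime the lower bound holds for every nonadaptive dither design. Both laws remain in force when all entries are sampled. In both regimes the root mean square error of every consistent reconstruction is much smaller, and so is the largest entrywise error of a suitable two-stage estimator.
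\end{abstract}

\section{Introduction}
Matrix completion asks for a low-rank matrix given a few of its entries \cite{CR}. It is used in recommender systems and in MIMO radar \cite{Sun}. In both, the available entries are often coarsely quantized. A user reports whether an item is better than some reference, and a one-bit converter reports whether a voltage exceeds a threshold.

Random thresholds, or \emph{dithers}, allow amplitudes to be recovered from such comparisons. Each comparison is a linear inequality in the unknown matrix, so it is natural to look for a low-rank matrix that satisfies all of them. Such a reconstruction is called \emph{consistent}. A guarantee for all consistent matrices applies to any solver that finds one. It also yields error bars that are valid for every matrix compatible with the data.

The quantity of interest is often a single entry, such as one rating by one user. This paper asks how accurately consistency determines one entry. The answer exceeds the average error by a factor that grows with the dimension, and the rank governs how fast it grows.

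\subsection{Prior Arts}
One-bit matrix completion (one-bit MC) was introduced in \cite{Dav}, with a likelihood approach that was developed further in \cite{CZ}. Uniform dithers were used in \cite{CWNW}. Our starting point is the work of Eamaz, Yeganegi and Soltanalian \cite{EYS}, continued in \cite{EYS2}. They compare each of $m'$ sampled entries with $m$ dithers and propose the OB-SVT algorithms for the resulting inequalities. Their Theorem~1 states a Frobenius bound for every consistent reconstruction, with decay $(mm')^{-1/5}$. They also compare uniform, Gaussian and discrete dithers numerically. Our proofs do not use their results.

Consistent reconstruction has a longer history in frame quantization \cite{GVT} and one-bit compressed sensing \cite{JLBB}. For exactly low-rank matrices and sub-Gaussian measurements, the optimal error is inversely proportional to the number of bits, up to logarithms \cite{CY}. Lower bounds for approximately sparse and approximately low-rank signals were obtained in \cite{CMY}. These results concern Euclidean error.

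Entrywise guarantees for matrix completion are known for particular estimators under independent centered noise \cite{AFWZ,CCFMY,TV}. In that setting the error is spread almost evenly over the entries. Krahmer and St\"oger \cite{KS} showed that the nuclear norm relaxation is badly conditioned, in Frobenius norm, under adversarial noise. Our examples need neither noise nor a relaxation.

The closest ideas come from rank one, where the uncertainty of an entry is governed by paths in the sampling graph \cite{KT}. For a positive rank-one matrix, taking logarithms turns consistency into a system of difference constraints. The range of an entry is then a shortest-path problem with random edge lengths, and Janson's theorem on such distances \cite{Jan} suggests a loss of $\log n$. In higher rank a single path no longer constrains an entry. We know of no earlier sharp entrywise bound for consistent reconstruction in that case.

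We borrow three techniques: the exponential first-moment method for branching random walks \cite{Big}, the counting of sign patterns of low-rank matrices \cite{SAJ}, and the transversality of sparse matrices to a low-rank tangent space \cite{CSPW}.

\subsection{Motivation and Contributions of the Paper}
Two ways to improve the guarantee of \cite{EYS} are to strengthen the norm and to design better dithers. We find the limit of the first, and show that in growing rank no nonadaptive design overcomes it. All results concern the random model of Section~\ref{sec:model}. There, $d=m'/n$ is the mean number of sampled entries per row, $[-\alpha,\alpha]$ is the dither range, and $\kappa=\alpha/(md)$.\\
\textbf{1) Exact order for fixed rank.} For $r\geq2$ and $d\geq(\log n)^{r+2}$, the worst consistent error at a prescribed entry has order $\kappa(\log n)^{(r+1)/2}$. The lower bound extends to independent dithers with bounded densities.\\
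\textbf{2) Sharp exponent for growing rank.} For $(\log n)^{\omega(1)}\leq r\leq n^{o(1)}$, the logarithmic factor is replaced by $A^{1+o(1)}$, with $A=\exp\sqrt{\log r\log n}$, when $d\geq A^{1+\varepsilon}$. The lower bound holds for all dithers that are independent of the matrix and of the sampling pattern.\\
\textbf{3) Separation from average error and from estimation.} For $d\geq r^3\log^2n$, every consistent matrix has root mean square error $O(\kappa r^2\log n)$, and a two-stage estimator has entrywise error $O(\kappa r^{5/2}\log n)$. The losses above therefore come from relying on consistency alone.

\subsection{Organization and Notation}
Section~\ref{sec:model} defines the model, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their scope. The proofs are in the appendices.

\underline{\emph{Notation:}} Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The submatrix of $\bU$ with rows in $I$ is $\bU_I$, and $(x)^+=\max\{x,0\}$. Limits are taken as $n\to\infty$, and $m$ and $d$ may depend on $n$. ``With high probability'' (w.h.p.) means with probability $1-o(1)$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute, except that they may depend on $r$ when $r$ is fixed.

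\section{One-Bit Matrix Completion}\label{sec:model}
\subsection{Dithered One-Bit Sensing}
We regard the $n$ rows and $n$ columns as the \emph{vertices} of a complete bipartite graph, and the entries as its edges. Each vertex $x$ carries an independent uniform unit vector $\bw_x\in\mathbb{R}^r$, where $r=o(n)$. The unknown matrix is
\begin{equation}
X_{i,j}=\ip{\bw_i}{\bw_j},\qquad\text{that is,}\qquad \bX=\bU\bV^\top .
\end{equation}
This is the Gaussian test ensemble of \cite{EYS} with the rows of the factors normalized. Put
\[
\mu=\min\{1,3\sqrt{(\log n)/r}\},\qquad \alpha=2\mu .
\]
The spherical tail bound $\Pr(|\ip{\bw_x}{\bw_y}|>u)\leq2e^{-ru^2/2}$ shows that, with probability $1-O(n^{-2})$,
\begin{equation}\label{eq:coh}
|\ip{\bw_x}{\bw_y}|\leq\mu\quad\text{for all }x\neq y .
\end{equation}
In particular $\|\bX\|_{\max}\leq\alpha/2$. By \cite[Theorem~4.6.1]{Ver}, for any fixed set $I$ of rows and any $u\geq0$, all $r$ singular values of $\sqrt r\,\bU_I$ lie in
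\begin{equation}\label{eq:sv}
\big[\sqrt{|I|}-C(\sqrt r+u),\ \sqrt{|I|}+C(\sqrt r+u)\big]
\end{equation}
with probability at least $1-2e^{-u^2}$. The same holds for $\bV$. Hence w.h.p.\ the nonzero singular values of $\bX$ are all $(1+o(1))n/r$.

Each entry belongs to the sampling set $\Omega$ independently with probability $p=d/n\leq1$. For $e\in\Omega$ we observe $\operatorname{sgn}(X_e-\tau_e^{(\ell)})$ for $\ell=1,\dots,m$, and the dithers $\tau^{(\ell)}_e$ are known. A dither design is \emph{nonadaptive} if the array of dithers is independent of $(\bX,\Omega)$. All our designs are nonadaptive. Unless stated otherwise, the dithers are i.i.d.\ uniform on $[-\alpha,\alpha]$. We write
\[
\kappa=\frac{\alpha}{md}.
\]

\subsection{Consistent Reconstruction}
\begin{definition}
Let $\cC$ be the set of matrices $\bar\bX$ with $\operatorname{rank}\bar\bX\leq r$, $\|\bar\bX\|_{\max}\leq\alpha$ and $\|\bar\bX\|\leq2n/r$ that produce the same signs as $\bX$. Define the \emph{entrywise radii}
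\begin{equation}
R_{i,j}=\sup_{\bar\bX\in\cC}|\bar X_{i,j}-X_{i,j}|,\qquad R=\max_{i,j}R_{i,j}.
\end{equation}
\end{definition}
The rank and max-norm constraints define the class $\mathcal K_r$ of \cite{EYS}. The spectral constraint is needed only for our upper bounds, and it makes the lower bounds stronger. W.h.p.\ $\bX\in\cC$.

For $e\in\Omega$, let $\Delta_e^+$ and $\Delta_e^-$ be the distances from $X_e$ to the nearest dither above it and below it. They are infinite if there is no such dither or if $e\notin\Omega$. The \emph{margin} of $e$ is $\Delta_e=\min\{\Delta_e^+,\Delta_e^-\}$. Write $\bH=\bar\bX-\bX$. Consistency implies $-\Delta_e^-\leq H_e\leq\Delta_e^+$ for all $e$. Conversely, $\bar\bX$ is consistent if every $e$ has $H_e=0$ or $|H_e|<\Delta_e$.

Suppose the dithers are uniform, and condition on vectors satisfying \eqref{eq:coh}. The margins of different entries are then independent. With $D(\zeta)=\min\{d,\zeta/\kappa\}$,
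\begin{equation}\label{eq:margin}
\Pr(\Delta_e\leq\zeta)\leq\frac{D(\zeta)}{n}\quad(\zeta>0),\qquad
\Pr(\Delta^\pm_e\leq\zeta)\geq\frac{D(\zeta)}{4n}\quad(0<\zeta\leq\alpha/2).
\end{equation}
The first bound is a union bound. The second follows from $\Pr(\Delta^\pm_e\leq\zeta)=p[1-(1-\zeta/2\alpha)^m]$.

We describe a reconstruction by \emph{displacements} $\bh_x$, so that $\bar X_{xz}=\ip{\bw_x+\bh_x}{\bw_z+\bh_z}$ for vertices $x,z$ on opposite sides. Then
\begin{equation}\label{eq:H}
H_{xz}=\ip{\bh_x}{\bw_z}+\ip{\bw_x+\bh_x}{\bh_z}.
\end{equation}

\section{Theoretical Discussion}\label{sec:theory}
\subsection{Fixed Rank}
\begin{theorem}\label{thm:fixed}
Fix $r\geq2$, and let $m\geq1$ and $(\log n)^{r+2}\leq d\leq n$. There are constants $c_r,C_r>0$ such that, for any prescribed entry $(i,j)$, w.h.p.
\begin{equation}
c_r\,\frac{\alpha(\log n)^{(r+1)/2}}{md}\ \leq\ R_{i,j}\ \leq\ R\ \leq\ C_r\,\frac{\alpha(\log n)^{(r+1)/2}}{md}.
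\end{equation}
The lower bound also holds if the dithers of different entries are independent and each dither has a density bounded by a constant $\Lambda$. In that case $c_r$ also depends on $\Lambda$.
\end{theorem}
The lower bound is proved in Appendix~\ref{app:lowfixed} and the upper bound in Appendix~\ref{app:upfixed}.

The exponent has a simple informal explanation. Displace one row by $t$. Each violated comparison can be repaired by displacing its column, which may violate further comparisons. A repair retains a fraction $1-1/s$ of the displacement when its margin is below about $t/s$ and its vector lies in a spherical cap of measure about $s^{-(r-1)/2}$. A vertex triggers about $(t/\kappa)s^{-(r+1)/2}$ such repairs. To spread over the whole matrix, the cascade must keep multiplying for $s\approx\log n$ generations. Otherwise it dies out and leaves a consistent matrix.

\subsection{Growing Rank}
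\begin{theorem}\label{thm:grow}
Suppose that $\log\log n=o(\log r)$ and $\log r=o(\log n)$. Put $A=\exp\sqrt{\log r\log n}$ and fix $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] For all $m\geq1$ and $d\leq n$, every nonadaptive dither design, and any prescribed entry $(i,j)$, w.h.p.
\begin{equation}
R_{i,j}\geq\alpha\min\Big\{\frac14,\ \frac{A^{1-\varepsilon}}{md}\Big\}.
\end{equation}
\item[(ii)] For uniform dithers, $m\geq1$ and $d\geq A^{1+\varepsilon}$, w.h.p.\ $R\leq3\alpha A^{1+\varepsilon}/(md)$.
\end{enumerate}
\end{theorem}
The two parts are proved in Appendices~\ref{app:lowgrow} and~\ref{app:upgrow}. Informally, each repair now shrinks the displacement by a factor $\sqrt r$. The cascade then has size about $\prod_k\max\{1,(t/\kappa)r^{-k/2}\}$, which reaches $n$ at $t/\kappa\approx A$.

Part (i) covers deterministic thresholds, discrete dithers, and Gaussian dithers with any covariance. When $d\geq A^{1+\varepsilon}$, no such design improves on uniform dithers by more than a factor $A^{o(1)}$.

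The examples behind both lower bounds are as regular as $\bX$. They have $r$ singular values equal to $(1+o(1))n/r$, and the rows of their factors have norm $1+o(1)$. Restricting $\cC$ to well-conditioned incoherent matrices therefore does not help. The failure probabilities are uniform in $(i,j)$. By Markov's inequality, the lower bounds thus hold w.h.p.\ for all but $o(n^2)$ entries, each with its own example.

\subsection{Comparison With Average Error and With Estimation}
\begin{theorem}\label{thm:bench}
Let $r\geq2$, $m\geq1$ and $r^3\log^2n\leq d\leq n$. With an absolute constant $C$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] Every $\bar\bX\in\cC$ satisfies $\frac1n\|\bar\bX-\bX\|_\F\leq C\kappa r^2\log n$.
\item[(ii)] The two-stage estimator $\widehat\bX$ of Appendix~\ref{app:bench} satisfies $\|\widehat\bX-\bX\|_{\max}\leq C\kappa r^{5/2}\log n$.
\end{enumerate}
\end{theorem}
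The proof is in Appendix~\ref{app:bench}. These bounds serve as benchmarks. We have not optimized them, and we do not claim that $\widehat\bX$ is efficiently computable. They show that the worst consistent matrix is worse than $\widehat\bX$ by a factor at least $c(\log n)^{(r-1)/2}$ in Theorem~\ref{thm:fixed}, and at least $A^{1-o(1)}$ in Theorem~\ref{thm:grow}(ii).

\begin{corollary}
Let $m=1$, and let $r$, $A$ and $\varepsilon$ be as in Theorem~\ref{thm:grow}. If $d\geq A^{1+\varepsilon}$, then $R=o(\alpha)$ w.h.p. If $r^3\log^2n\leq d\leq A^{1-\varepsilon}$, then w.h.p.\ $R_{i,j}\geq\alpha/4$ for all but $o(n^2)$ entries, although $\|\widehat\bX-\bX\|_{\max}=o(\alpha)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:grow}(ii) with $\varepsilon/2$ for the first claim. Theorems~\ref{thm:grow}(i) and~\ref{thm:bench}(ii) give the second.
\end{proof}

\section{Discussion}\label{sec:disc}
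In the two rank regimes treated, we have identified the best entrywise guarantee that follows from consistency. Any error bar that is valid for all of $\cC$ has width at least $R_{i,j}$, so the results also limit what can be certified from the data. For uniform dithers in these regimes, $m$ and $d$ enter only through their product.

The lower bounds concern the worst consistent matrix, and they do not say that OB-SVT returns it. They do not cover dithers chosen adaptively from earlier signs. The upper bounds need the stated sampling densities. We leave open the ranks that tend to infinity no faster than a power of $\log n$, and the limiting constant in Theorem~\ref{thm:fixed}.

\appendices
\section{Proof of the Lower Bound in Theorem~\ref{thm:fixed}}\label{app:lowfixed}
Here $\alpha=2$ for large $n$. Given the vectors, the margins are independent and $\Pr(\Delta_e\leq\zeta)\leq2\Lambda pm\zeta$. After replacing $\kappa$ by $\kappa/(4\Lambda)$, this bound reads $\zeta/(n\kappa)$. We can therefore couple the margins with variables $\Delta'_e\leq\Delta_e$ that are i.i.d.\ uniform on $[0,n\kappa]$ and independent of the vectors.

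For a constant $K=K(r)$ chosen below, define $g$, $y_0$ and $t$ by
\[
g(y)=\tfrac{r+1}{2}Ky^{2/(r+1)},\qquad g(y_0)=\tfrac15\log n,\qquad t=\kappa y_0 .
\]
Then $y_0=c(\log n)^{(r+1)/2}$ and $t\log n\to0$. Call an edge \emph{short} if $\Delta'_e\leq5t$. This has probability $5y_0/n$.

\emph{Construction.} Mark $i$ and $j$ as seen, and reveal their vectors. Set $\bh_i=t\bw_j$, and let all other displacements be zero initially. A vertex is \emph{active} if its displacement is nonzero. While there is an unprocessed active vertex $x$, process it as follows. Reveal $\Delta'$ on the edges at $x$ that have not been revealed before. If one of them is short and ends at a seen vertex, declare a \emph{collision}. Otherwise, for each newly revealed short edge $xz$, mark $z$ as a seen child of $x$, reveal $\bw_z$, and set
\begin{equation}\label{eq:soft}
\bh_z=-\operatorname{sgn}(b)\Big(|b|-\frac{\Delta'_{xz}}2\Big)^+\frac{\bw_x+\bh_x}{\|\bw_x+\bh_x\|^2},\qquad b=\ip{\bh_x}{\bw_z}.
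\end{equation}
Abort if there is a collision, if some displacement exceeds $2t$ in norm, or if more than $n^{1/4}$ vertices are active.

\emph{Consistency.} Suppose the process ends without aborting. A short edge with an active endpoint joins a parent to a child, and \eqref{eq:H} and \eqref{eq:soft} give $|H_e|\leq\Delta'_e/2$ on it. On an edge that is not short, $|H_e|\leq4t+4t^2\leq5t<\Delta'_e$. On all remaining edges $H_e=0$. Hence $\bar\bX$ is consistent. Moreover $\bh_j=\mathbf 0$, so $H_{i,j}=t$. Finally, $\|\bar\bX\|_{\max}\leq1+5t\leq\alpha$ and $\sum_x\|\bh_x\|^2\leq n^{1/4}$. The singular values of both factors are thus $(1+o(1))\sqrt{n/r}$ w.h.p., and $\bar\bX\in\cC$.

\emph{Probability of aborting.} For an active vertex put $f_x=\exp g(\|\bh_x\|/\kappa)\geq1$. When $x$ is processed, write
\[
y=\|\bh_x\|/\kappa\leq2y_0,\qquad s=yg'(y)=Ky^{2/(r+1)}=O(\log n).
\]
For an unseen $z$ on the opposite side, let $\varrho=|\ip{\bh_x}{\bw_z}|/\|\bh_x\|$. If $z$ becomes active, then \eqref{eq:soft} gives
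\[
\frac{\|\bh_z\|}{\|\bh_x\|}\leq\varrho-\frac{\Delta'_{xz}}{2\kappa y}+2\|\bh_x\| .
\]
Since $g$ is concave and $s\|\bh_x\|=o(1)$,
\[
\frac{f_z}{f_x}\leq\exp\Big(s\Big(\frac{\|\bh_z\|}{\|\bh_x\|}-1\Big)\Big)\leq2e^{-s(1-\varrho)}e^{-s\Delta'_{xz}/(2\kappa y)} .
\]
Given the past, $\bw_z$ and $\Delta'_{xz}$ are independent and have their original laws. For a fixed unit vector $\bxi$ and $0<u\leq1$, the measure of a spherical cap satisfies
\begin{equation}\label{eq:cap}
cu^{(r-1)/2}\leq\Pr(\ip{\bxi}{\bw_z}\geq1-u)\leq Cu^{(r-1)/2}.
\end{equation}
Hence $\E e^{-s(1-\varrho)}\leq Cs^{-(r-1)/2}$ for all $s>0$. Also $n\,\E e^{-s\Delta'_{xz}/(2\kappa y)}\leq2y/s$. The conditional expectation of $\sum f_z/f_x$ over the active children of $x$ is therefore at most
\[
4Cy\,s^{-(r+1)/2}=4CK^{-(r+1)/2}\leq\tfrac12,
\]
if $K$ is large enough.

Let $Z$ be the sum of $f_x$ over all vertices that become active. It is bounded for each $n$, and $\E Z\leq f_i+\frac12\E Z$. Thus $\E Z\leq2n^{1/5}$. By Markov's inequality, more than $n^{1/4}$ vertices become active with probability at most $2n^{-1/20}$. Likewise, some displacement exceeds $2t$ with probability at most $2e^{g(y_0)-g(2y_0)}=o(1)$.

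At most $n^{1/4}$ vertices are processed, so the expected number of seen vertices is at most $2+5y_0n^{1/4}$. A collision therefore has probability at most $n^{1/4}(2+5y_0n^{1/4})\,5y_0/n=o(1)$. Hence $R_{i,j}\geq t$ w.h.p.\hfill$\square$

\section{Proof of Theorem~\ref{thm:grow}(i)}\label{app:lowgrow}
The cascade may now contain almost $n$ vertices, so collisions have to be resolved. Condition on the dithers, and put
\[
t=\min\{\alpha/4,\kappa A^{1-\varepsilon}\},\quad a=t/\kappa,\quad q=\lceil\log n\rceil,\quad\gamma=8q\mu=r^{-1/2+o(1)},\quad\eta_k=4\mu t\gamma^k .
\]
Define layers of vertices, starting from $L_0=\{i\}$. An edge from $x\in L_k$ to a vertex $z\notin L_0\cup\dots\cup L_k$ is \emph{tight} if $\Delta_{xz}\leq2\eta_k$. In that case we call $x$ a \emph{parent} of $z$. The layer $L_{k+1}$ consists of the vertices that have a parent in $L_k$.

\begin{lemma}\label{lem:layers}
W.h.p.\ the layers contain at most $n^{1-\varepsilon/2}$ vertices and do not contain $j$, no vertex has more than $q$ parents, and $\Delta_{i,j}>t$.
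\end{lemma}
\begin{IEEEproof}
Let $l\leq q$. The first $l$ coordinates of a uniform unit vector have a joint density bounded by
\[
\frac{\Gamma(r/2)}{\pi^{l/2}\,\Gamma((r-l)/2)}\leq\Big(\frac r{2\pi}\Big)^{l/2}.
\]
Take $l$ fixed unit vectors whose mutual inner products are at most $\mu$ in absolute value. Their Gram matrix has eigenvalues at least $1-q\mu\geq1/2$. Their inner products with a uniform unit vector thus have joint density at most $r^{l/2}$. The values within $2\eta_k$ of one of $m$ dithers form a set of length at most $4m\eta_k$. So, under the original law of $\bw_z$ and of the sampling indicators, the edges from $z$ to $l$ such vertices in $L_k$ are all tight with probability at most
\begin{equation}\label{eq:tight}
(4pm\sqrt r\,\eta_k)^l=\Big(48\alpha\sqrt{\log n}\,\frac{a\gamma^k}{n}\Big)^l\leq\Big(\frac{a\gamma^k}n\Big)^l .
\end{equation}

Reveal the layers one at a time, together with the vectors in them. Put $\nu_k=|L_k|a\gamma^k/n$. Stop after $L_k$, leaving later layers empty, if $\nu_0+\dots+\nu_k>1/2$ or if the revealed vectors violate \eqref{eq:coh}.

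Suppose that we have not stopped after $L_k$, and let $z$ be a vertex not yet reached. All that is known about $z$ is that it has no tight edge to an earlier layer. Given the revealed vectors, this event involves only $\bw_z$ and the sampling indicators at $z$. By \eqref{eq:tight} it has probability at least $1/2$. Conditioning on the history therefore increases \eqref{eq:tight} by a factor of at most two. So $z$ enters $L_{k+1}$ with conditional probability at most $2\nu_k$. It acquires $q$ or more parents with conditional probability at most $2\nu_k^q/q!\leq2\nu_k/n$, since $q!\geq n$ for large $n$.

It follows that $\E|L_k|\leq b_k$, where $b_k=\prod_{l<k}2a\gamma^l$. For every $k$,
\[
\log b_k\leq\sum_{l\geq0}\big(\log(2A^{1-\varepsilon}\gamma^l)\big)^+
\leq\log(2A)+\frac{\log^2(2A^{1-\varepsilon})}{2\log(1/\gamma)}=\big((1-\varepsilon)^2+o(1)\big)\log n .
\]
After $O(\log n)$ indices the factors of $b_k$ are below $1/2$. Hence $\sum_kb_k\leq n^{1-\varepsilon}$ for large $n$, and $\E\sum_k\nu_k\leq n^{-\varepsilon}$.

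Markov's inequality and \eqref{eq:coh} show that w.h.p.\ we never stop and the layers have the stated size. The probability that $j$ is reached, or that some vertex has $q$ or more parents, is at most $4\E\sum_k\nu_k=o(1)$. Finally, $\Pr(\Delta_{i,j}\leq t)\leq2pm\sqrt r\,t=2\alpha\sqrt r\,a/n=o(1)$.
\end{IEEEproof}

Assume \eqref{eq:coh} and the conclusions of the lemma. Write $\bw'_x=\bw_x+\bh_x$. Let $P(x)$ be the set of parents of $x$, with the convention $P(i)=\{j\}$. Vertices outside the layers get zero displacement. We construct the other displacements so that, for $x\in L_k$,
\begin{equation}\label{eq:span}
\bh_x=\sum_{y\in P(x)}\phi_{x,y}\bw'_y,\qquad\sum_y|\phi_{x,y}|\leq t\gamma^k .
\end{equation}
Since $t\leq\mu/2$, this inductively gives $\|\bh_x\|\leq(1+\mu)t\leq\mu$. Any two vectors belonging to different vertices, displaced or not, then have inner product at most $4\mu$ in absolute value. Consequently
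\begin{equation}\label{eq:resid}
|\ip{\bh_x}{\bw_z}|\leq\eta_k\quad\text{and}\quad|\ip{\bh_x}{\bw'_z}|\leq\eta_k\qquad(x\in L_k,\ z\notin P(x)).
\end{equation}

Start with $\bh_i=t\bw_j$. For $z\in L_{k+1}$, choose $\bh_z$ in the span of $\{\bw'_x:x\in P(z)\}$ to solve
\[
\ip{\bw'_x}{\bh_z}=-\ip{\bh_x}{\bw_z}\qquad(x\in P(z)).
\]
The Gram matrix of this system is diagonally dominant, with a gap of at least $(1-\mu)^2-4q\mu\geq1/2$ in each row. By \eqref{eq:resid}, each coefficient of the solution is at most $2\eta_k$ in absolute value. Their absolute sum is at most $2q\eta_k=t\gamma^{k+1}$, which is \eqref{eq:span} for $z$.

We now check consistency. We have $H_{i,j}=t<\Delta_{i,j}$. By \eqref{eq:H}, $H_{xz}=0$ whenever $x$ is a parent of $z$. No edge lies within a layer, because the graph is bipartite. Any other edge that meets the layers therefore joins some $x\in L_k$ to a vertex $z$ in a later layer or in no layer, and it is not tight. For this edge, \eqref{eq:H} and \eqref{eq:resid} give $|H_{xz}|\leq2\eta_k<\Delta_{xz}$. All remaining entries are unchanged, so $\bar\bX$ is consistent.

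Finally, $\|\bar\bX\|_{\max}\leq\mu+t\leq\alpha$ and $\sum_x\|\bh_x\|^2\leq n^{1-\varepsilon/2}=o(n/r)$. The singular values of $\bar\bX$ are thus $(1+o(1))n/r$ w.h.p. Hence $\bar\bX\in\cC$ and $R_{i,j}\geq t$.\hfill$\square$

\section{Lemmas for the Upper Bounds}\label{app:lemmas}
From here on the dithers are uniform. This appendix assumes only that $r\geq2$ and $d/(r^{5/2}\log n)\to\infty$. Given displacements, let
\[
S(t)=\{x:\|\bh_x\|\geq t\}.
\]
We show that $S(t)$ is small already for small $t$, and that it expands as $t$ decreases.

Fix an absolute constant $\theta\leq10^{-4}$, small enough that w.h.p.
\begin{equation}\label{eq:spread}
\|\bU_I\|^2\leq\frac{n}{400r},\qquad\|\bV_I\|^2\leq\frac n{400r}\qquad\text{whenever }|I|\leq\theta n .
\end{equation}
This is possible by \eqref{eq:sv} with $u^2=2\theta n\log(e/\theta)$ and a union bound.

\begin{lemma}\label{lem:bulk}
Let $\eta=C_1\kappa r^{3/2}\log n$, where $C_1$ is a sufficiently large absolute constant. W.h.p.\ the following holds for every $\bar\bX\in\cC$ and every factorization $\bar\bX=\bP\bQ^\top$ with $r$ columns. There is an invertible $\bG$ such that the rows $\bw_x+\bh_x$ of $\bP\bG$ and $\bQ\bG^{-\top}$ satisfy $|S(\eta)|\leq3\theta n$.
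\end{lemma}
\begin{IEEEproof}
\emph{Most entries are accurate.} Put $\zeta=20\theta^{-2}\kappa r\log n$. Condition on the vectors, and call an entry \emph{bad} if $|H_e|>\zeta$. We use Warren's bound in the following form \cite{Alon}: $N$ real polynomials of degree at most $k$ in $l\leq N$ variables take at most $(8ekN/l)^l$ sign patterns.

The $2n^2$ quantities $H_e\pm\zeta$ are quadratic in the $2rn$ entries of $\bP$ and $\bQ$. They therefore take at most $e^{4rn\log n}$ sign patterns. Fix a pattern with at least $\theta^2n^2$ bad entries. A matrix with this pattern is consistent only if no bad entry has a dither within $\zeta$ on the side of $H_e$. By \eqref{eq:margin}, this has probability at most
\[
e^{-\theta^2nD(\zeta)/4}=e^{-5rn\log n}.
\]
So w.h.p.\ every $\bar\bX\in\cC$ has fewer than $\theta^2n^2$ bad entries.

\emph{A large submatrix is accurate.} Delete the rows and columns that have more than $\theta n$ bad entries. At most $\theta n$ of each are deleted. Let $I$ and $J$ be those that remain, and let a subscript $0$ denote restriction to $I\times J$. By \eqref{eq:sv} and \eqref{eq:spread}, the singular values of $\bU_I$ and $\bV_J$ are at least $\sqrt{n/(2r)}$.

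Let $\Pi_U$ and $\Pi_V$ be the orthogonal projectors onto their column spaces. Put
\[
\mathcal T(\mathbf Z)=\mathbf Z-(\mathbf I-\Pi_U)\mathbf Z(\mathbf I-\Pi_V),\qquad \bW=\bH_0-\mathcal T(\bH_0).
\]
Split $\bH_0=\mathbf B+\mathbf E$, where $\mathbf B$ consists of the bad entries. Each row and each column of $\mathbf B$ has at most $\theta n$ nonzero entries. By \eqref{eq:spread}, both $\|\Pi_U\mathbf B\|_\F^2$ and $\|\mathbf B\Pi_V\|_\F^2$ are at most $\|\mathbf B\|_\F^2/200$. Since $\|\mathbf E\|_\F\leq\zeta n$,
\begin{equation}\label{eq:PT}
\|\mathcal T(\bH_0)\|_\F\leq\tfrac1{10}\|\bH_0\|_\F+\zeta n .
\end{equation}

We also have $\bW=(\mathbf I-\Pi_U)\bar\bX_0(\mathbf I-\Pi_V)$. Hence $\|\bW\|\leq2n/r\leq4\sigma_r(\bX_0)$, where $\sigma_r$ is the $r$-th singular value. The singular values of $\bX_0+\bW$ are those of $\bX_0$ together with those of $\bW$, so they dominate those of $\bX_0+\bW/4$. By the Eckart--Young theorem, $\bX_0+\bW$ is at Frobenius distance at least $\|\bW\|_\F/4$ from every matrix of rank at most $r$. Taking that matrix to be $\bar\bX_0$ gives $\|\bW\|_\F\leq4\|\mathcal T(\bH_0)\|_\F$. So $\|\bH_0\|_\F\leq5\|\mathcal T(\bH_0)\|_\F$, and \eqref{eq:PT} yields $\|\bH_0\|_\F\leq10\zeta n$.

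\emph{Alignment of the factors.} Put $\bG=\bQ_J^\top\bV_J(\bV_J^\top\bV_J)^{-1}$ and $\bU'=\bP\bG$. Then
\[
\bU'_I-\bU_I=\bH_0\bV_J(\bV_J^\top\bV_J)^{-1},\qquad\text{so}\qquad\|\bU'_I-\bU_I\|_\F\leq10\zeta\sqrt{2rn}.
\]
Since $r\zeta\to0$, the singular values of $\bU'_I$ are at least $\frac12\sqrt{n/(2r)}$. In particular $\bG$ is invertible. With $\bV'=\bQ\bG^{-\top}$ we have $\bU'_I(\bV'_J-\bV_J)^\top=\bH_0(\mathbf I-\Pi_V)$, so $\|\bV'_J-\bV_J\|_\F\leq20\zeta\sqrt{2rn}$. Thus
\[
\sum_{x\in I\cup J}\|\bh_x\|^2\leq1000\,rn\zeta^2 .
\]
For large $C_1$, at most $\theta n$ vertices of $I\cup J$ lie in $S(\eta)$.
\end{IEEEproof}

The next lemma is conditional on vectors satisfying \eqref{eq:coh}.
\begin{lemma}\label{lem:count}
Let $0<\zeta\leq\alpha/2$, and let $S$ be a fixed set of $k\leq n/D(\zeta)$ vertices. For each $x\in S$, fix a set $Q_x$ of at least $\beta n$ vertices that lie on the side opposite to $x$ and outside $S$. Call $z$ a \emph{successor} if $z\in Q_x$ and $\Delta^+_{xz}\leq\zeta$ for some $x\in S$. With probability at least $1-e^{-\beta D(\zeta)k/64}$, there are at least $\beta D(\zeta)k/16$ successors.
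\end{lemma}
\begin{IEEEproof}
Suppose $z$ lies in $l\leq k$ of the sets $Q_x$. By \eqref{eq:margin}, it is a successor with probability at least $1-e^{-lD(\zeta)/(4n)}\geq lD(\zeta)/(8n)$. These events are independent for different $z$, and their probabilities sum to at least $\beta D(\zeta)k/8$. Apply the Chernoff bound.
\end{IEEEproof}

\begin{lemma}\label{lem:expand}
There is an absolute constant $C_0$ with the following property. Let $1/n\leq\delta<\rho<1$ and $0<\zeta\leq\alpha/2$. Let $\psi$ be the measure of a cap $\{\bw:\ip{\bxi}{\bw}\geq\rho\}$, and suppose that $\psi D(\zeta)\geq C_0r\log n$. Then the following hold with probability $1-O(n^{-2})$.
\begin{enumerate}
\item[(a)] For every vertex set $S$ and all nonzero vectors $(\bh_x)_{x\in S}$, there are at least $\frac{\psi}{128}\min\{n,D(\zeta)|S|\}$ vertices $z$ such that, for some $x\in S$ on the opposite side,
\[
\ip{\bh_x}{\bw_z}\geq(\rho-\delta)\|\bh_x\|\qquad\text{and}\qquad\Delta^+_{xz}\leq\zeta .
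\]
\item[(b)] For all displacements that give a consistent matrix, and all $t>0$,
\begin{equation}\label{eq:expand}
\Big|S\Big(\frac{(\rho-\delta)t-\zeta}{1+t}\Big)\Big|\geq\frac{\psi}{128}\min\{n,D(\zeta)|S(t)|\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take a $\delta$-net of the sphere with at most $(3n)^r$ points. Since $\psi n\geq C_0r\log n$, the Chernoff bound shows that the cap around each net point contains the vectors of at least $\psi n/2$ vertices on each side, with probability $1-O(n^{-2})$. Condition on this and on \eqref{eq:coh}.

Fix a set of $k\leq n/D(\zeta)\leq\psi n/4$ vertices, and a net point for each of them. Apply Lemma~\ref{lem:count} to the corresponding caps, with $\beta=\psi/4$. There are at most $(2n(3n)^r)^k$ such choices. For large $C_0$, the failure probabilities $e^{-\psi D(\zeta)k/256}$ sum to $O(n^{-2})$ over all choices and all $k\geq1$.

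For (a), take a subset of $S$ of size $k=\min\{|S|,\lfloor n/D(\zeta)\rfloor\}$, with net points within $\delta$ of the directions $\bh_x/\|\bh_x\|$. Then use $kD(\zeta)\geq\frac12\min\{n,D(\zeta)|S|\}$.

For (b), apply (a) to $S(t)$. Consistency and \eqref{eq:H} give
\[
\zeta\geq H_{xz}\geq(\rho-\delta)\|\bh_x\|-(1+\|\bh_x\|)\|\bh_z\| .
\]
The claim follows because $u\mapsto((\rho-\delta)u-\zeta)/(1+u)$ is increasing.
\end{IEEEproof}

We call $\rho=1/(2\sqrt r)$, $\delta=\rho/2$ the \emph{coarse} parameters. A coordinate of a uniform unit vector has second moment $1/r$ and fourth moment at most $3/r^2$. The Paley--Zygmund inequality therefore gives $\psi\geq3/32$. Put
\[
\lambda=16\sqrt r,\qquad c_1=1/1400>3\theta .
\]
Enlarge $C_1$ so that $\frac3{32}D(\eta)\geq C_0r\log n$ and $c_1D(\eta)\geq r\log n$. For each fixed $\zeta\in[\eta,\alpha/2]$, \eqref{eq:expand} now gives
\begin{equation}\label{eq:coarse}
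|S(t/\lambda)|\geq c_1\min\{n,D(\zeta)|S(t)|\}\qquad(\lambda\zeta\leq t\leq1).
\end{equation}
From now on the displacements are those of Lemma~\ref{lem:bulk}, so $|S(\eta)|<c_1n$. Whenever $t/\lambda\geq\eta$, the minimum in \eqref{eq:coarse} must then be its second term. Taking $\zeta=\eta$ and iterating, we obtain w.h.p., for all $\bar\bX\in\cC$,
\begin{equation}\label{eq:profile}
|S(\lambda^k\eta)|\leq n(r\log n)^{-k}\qquad\text{for all integers }k\geq0\text{ with }\lambda^k\eta\leq1 .
\end{equation}

\section{Proof of the Upper Bound in Theorem~\ref{thm:fixed}}\label{app:upfixed}
Put $s=10\lambda\log n$, and let $\psi$ be the measure of a cap with $\rho=1-1/s$. By \eqref{eq:cap}, $\psi$ has order $(\log n)^{-(r-1)/2}$. Hence \eqref{eq:profile} with $k=r$ gives
\begin{equation}\label{eq:few}
|S(\lambda^r\eta)|=o(\psi n),\qquad\text{where }\lambda^r\eta=O(\kappa\log n).
\end{equation}
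Let $M=\max_x\|\bh_x\|$. All events below hold simultaneously for all $\bar\bX\in\cC$.

\emph{Step 1: $M<1/s$.} Apply Lemma~\ref{lem:expand} with $\delta=1/s$ and $\zeta=1/(2s^2)$. Its hypothesis holds because $D(\zeta)\geq c(\log n)^r$. For $1/(2s)\leq t\leq1/s$ it gives
\[
|S((1-4/s)t)|\geq\min\{\psi n/128,\ 2|S(t)|\}.
\]
Suppose $S(1/s)$ is nonempty, and iterate $\lceil\log_2n\rceil$ times. The level stays above $1/(2s)$, so $|S(1/(2s))|\geq\psi n/128$. This contradicts \eqref{eq:few}, because $\kappa\log n=o(1/s)$.

To obtain the exact order, we must avoid the union bound over a net at each vertex. We let the parent of a vertex fix its cap, which leaves only a bounded number of choices.

\emph{Step 2: expansion of trees.} For each vertex $x$, let
\[
\operatorname{Cap}(x)=\{\bw:\ip{-\bw_x}{\bw}\geq1-1/s\}.
\]
Choose an orthonormal basis of $\bw_x^\perp$ that depends only on $\bw_x$. Divide the cap into $2^{r-1}$ \emph{sectors} according to the signs of the coordinates in this basis. By the Chernoff bound, w.h.p.\ every such cap contains at most $2\psi n$ vectors from each side, and every sector contains at least $2^{-r}\psi n$ from each side. Condition on vectors with these properties.

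Let $B\geq2^{r+5}$ be a constant, and put $\zeta=B\kappa/\psi$ and $k_0=\lceil\log n\rceil$. Then $D(\zeta)=B/\psi$. Call a rooted tree in the bipartite graph \emph{admissible} if:
\begin{itemize}
\item the root has $k_0$ children, joined to it by edges with $\Delta^+\leq\eta$;
\item every deeper vertex $z'$, with parent $z$ and grandparent $x$, has $\bw_{z'}\in\operatorname{Cap}(x)$ and $\Delta^+_{zz'}\leq\zeta$.
\end{itemize}
There are at most $4^k$ plane trees with $k$ edges. By \eqref{eq:margin}, the expected number of admissible trees with $k\geq k_0$ nonroot vertices is at most
\[
2n\,\frac{D(\eta)^{k_0}}{k_0!}\,4^k(2B)^{k-k_0}\leq(CB)^k .
\]
Here $C$ does not depend on $B$, because $D(\eta)=O(k_0)$ and $2n\leq e^{2k}$.

Fix a tree with $k\leq\psi n/B$ nonroot vertices. For each nonroot vertex $z$, with parent $x$, choose a sector of $\operatorname{Cap}(x)$. Let $Q_z$ consist of the vertices opposite to $z$ and outside the tree whose vectors lie in that sector. Then $|Q_z|\geq2^{-r-1}\psi n$. By Lemma~\ref{lem:count}, there are at least $k$ successors, except with probability $e^{-2^{-r-7}Bk}$. This event involves only edges that leave the tree, so it is independent of admissibility. For large $B$,
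\[
\sum_{k\geq k_0}\big(2^{r-1}CB\,e^{-2^{-r-7}B}\big)^k=o(1).
\]
Hence, w.h.p., every admissible tree with $k\leq\psi n/B$ nonroot vertices has at least $k$ successors for every choice of sectors. Attaching $k$ of them gives an admissible tree with $2k$ nonroot vertices.

\emph{Step 3: $M<s\zeta$.} Suppose that $M\geq s\zeta$. Note that $s\zeta$ has order $\kappa(\log n)^{(r+1)/2}$, so $\eta=o(M)$. For a tree vertex $z$ with parent $x$, put $y_z=\ip{\bh_z}{-\bw_x}\leq\|\bh_z\|$. Consistency and \eqref{eq:H} give
\begin{equation}\label{eq:y}
y_z\geq\ip{\bh_x}{\bw_z}-\Delta^+_{xz}-M^2 .
\end{equation}
Take as root a vertex $x$ with $\|\bh_x\|=M$. Lemma~\ref{lem:expand}(a), with the coarse parameters and margin level $\eta$, supplies $k_0$ children $z$ with $\ip{\bh_x}{\bw_z}\geq M/(4\sqrt r)$ and $\Delta^+_{xz}\leq\eta$. By \eqref{eq:y} and Step~1, they satisfy $y_z\geq M/\lambda$.

For each nonroot vertex $z$, with parent $x$, choose the sector of $\operatorname{Cap}(x)$ whose signs agree with those of the coordinates of $\bh_z$ in $\bw_x^\perp$. If $y_z\geq0$, every $\bw_{z'}$ in this sector has $\ip{\bh_z}{\bw_{z'}}\geq(1-1/s)y_z$. A successor $z'$ attached to $z$ therefore satisfies
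\[
y_{z'}\geq(1-1/s)y_z-\zeta-M^2\geq y_z-3M/s .
\]
Double the tree repeatedly. After at most $\log_2n$ rounds it has more than $\psi n/B$ nonroot vertices. Throughout, they all satisfy
\[
y_z\geq\frac M\lambda-\frac{3M\log_2n}{s}\geq\frac M{2\lambda}.
\]
Since $M/(2\lambda)\geq\lambda^r\eta$ for large $n$, this contradicts \eqref{eq:few}.

Thus $M<s\zeta$, and \eqref{eq:H} gives $\|\bH\|_{\max}\leq3M\leq C\kappa(\log n)^{(r+1)/2}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:grow}(ii)}\label{app:upgrow}
Put $t_k=\kappa A^{1+\varepsilon}\lambda^{-k}$, so that $t_0\leq\alpha\leq1$. Let $K$ be the largest index with $t_K\geq\eta$. We have $\log(\eta/\kappa)=O(\log r)=o(\log A)$ and $\log\lambda=(\frac12+o(1))\log r$. Hence
\[
K=(1+\varepsilon+o(1))\frac{\log A}{\log\lambda}=o(\log n).
\]
Since $d\geq A^{1+\varepsilon}$, we have $D(t_k)=A^{1+\varepsilon}\lambda^{-k}$. W.h.p.\ \eqref{eq:coarse} holds with $\zeta=t_k$ and $t=t_{k-1}$ for all $1\leq k\leq K$. In each case the minimum is its second term. If $S(t_0)$ were nonempty, we would get
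\[
\log|S(t_K)|\geq\sum_{k=1}^K\log\big(c_1A^{1+\varepsilon}\lambda^{-k}\big)
=(1+o(1))\frac{(1+\varepsilon)^2\log^2A}{2\log\lambda}=\big((1+\varepsilon)^2+o(1)\big)\log n .
\]
This is impossible, because there are only $2n$ vertices. So every displacement has norm less than $t_0$, and \eqref{eq:H} gives $R\leq3t_0$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:bench}}\label{app:bench}
\emph{Part (i).} Put $\bar h_x=\min\{1,\|\bh_x\|\}$. By \eqref{eq:profile} and $\lambda^2=256r$,
\begin{equation}\label{eq:l2}
\sum_x\bar h_x^2\leq2n\eta^2+\sum_{k\geq0}(\lambda^{k+1}\eta)^2\,n(r\log n)^{-k}\leq Crn\eta^2 .
\end{equation}
By \eqref{eq:H} and $\|\bH\|_{\max}\leq3$, we have $|H_{i,j}|\leq3(\bar h_i+\bar h_j)$. Therefore $\|\bH\|_\F\leq Cn\sqrt r\,\eta$, which proves (i).

\emph{The estimator.} Assign each sampled entry independently to $\Omega_1$ with probability $\theta$, and otherwise to $\Omega_2$. Choose a matrix $\bar\bX$ in the set $\cC$ defined by the data on $\Omega_1$. Factor it with $r$ columns, and denote the rows of the factors by $\bw'_x$. For each vertex $x$, choose $\widehat\bw_x$ to minimize, over $\bu\in\mathbb R^r$, the number of edges $xz\in\Omega_2$ on which the value $\ip{\bu}{\bw'_z}$ contradicts an observed sign. Output $\widehat X_{i,j}=\ip{\widehat\bw_i}{\widehat\bw_j}$.

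\emph{Part (ii).} Changing the factors by an invertible $\bG$ transforms the minimizers in the same way and leaves the output unchanged. We may thus assume that $\bw'_x=\bw_x+\bh_x$, as in Lemma~\ref{lem:bulk} applied with $\theta d$ in place of $d$. Then $|S(\eta_1)|\leq3\theta n$, and \eqref{eq:l2} holds with $\eta_1=\eta/\theta$ in place of $\eta$.

Condition on the vectors and on the first stage. W.h.p.\ each vertex meets at most $2\theta n$ edges of $\Omega_1$. Every other edge lies in $\Omega_2$ independently, with probability between $p/2$ and $p$.

The choice $\bu=\bw_x$ causes a contradiction on $xz$ only if $\Delta_{xz}\leq\|\bh_z\|$. This has probability at most $D(\|\bh_z\|)/n\leq2\bar h_z/(n\kappa)$. By \eqref{eq:l2}, the Cauchy--Schwarz inequality and the Chernoff bound, w.h.p.\ the choice $\bw_x$ causes at most $C_2r^2\log n$ contradictions, for every $x$.

Now put $t=C_3\kappa r^{5/2}\log n\leq1$ and $\zeta=t/(8\sqrt r)$, where $C_3$ is a large constant. Then $\eta_1\leq t/(32\sqrt r)$. Take the net from the proof of Lemma~\ref{lem:expand}, with the coarse parameters. Each of its caps contains at least $3n/64$ vectors from each side. Given $x$, discard the vertices in $S(\eta_1)$ and those joined to $x$ in $\Omega_1$. At least $n/32$ remain in each cap.

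Each remaining $z$ has $xz\in\Omega_2$ and $\Delta^+_{xz}\leq\zeta$, independently, with probability at least $D(\zeta)/(8n)$. By the Chernoff bound, w.h.p.\ at least $D(\zeta)/512$ of them do, for every $x$ and every net point. For large $C_3$ this number exceeds $C_2r^2\log n$.

Suppose that $\|\bu-\bw_x\|\geq t$, and take the net point nearest to the direction of $\bu-\bw_x$. Each of these vertices $z$ satisfies
\[
\ip{\bu}{\bw'_z}-X_{xz}\geq\|\bu-\bw_x\|\Big(\frac1{4\sqrt r}-\eta_1\Big)-\eta_1>\zeta ,
\]
so it causes a contradiction. Thus $\bu$ is not a minimizer. We conclude that $\|\widehat\bw_x-\bw_x\|<t$ for all $x$, and hence $\|\widehat\bX-\bX\|_{\max}\leq3t$.\hfill$\square$

\end{document}
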